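\documentclass[aps,prl,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true,citecolor=blue,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\begin{document}

\title{Sharp bounds on the reliability of quantum information transmission\\
from the quantum Gallager function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Below capacity, the error of the best codes decays exponentially with the number of
channel uses. For classical and classical-quantum channels, Gallager's function
determines the exponent at high rates. We ask what the quantum Gallager function $G(s)$
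of Sharma and Warsi, optimised over all entangled inputs, determines about the error
exponent $E(R)$ for quantum information. We prove that every finite-dimensional channel
obeys $E(R)\le 2G(s)$ whenever $s>0$ and $sR>G(s)$. We then show that this converse and
the known random coding bound are the only constraints, in the following sense.
Prescribe a non-decreasing function $g\ge0$ on $(0,1]$ with $g(s)/s$ non-increasing and
bounded, and any finite non-increasing curve between the two bounds given by $g$.
Some finite-dimensional channel, which may be taken degradable, has this Gallager
function and this error exponent to within three bits in rate and exponent. We deduce
that, for $0<s\le1$, the generalised cutoff rate lies between one and three times the
regularised R\'enyi coherent information, and that both constants are optimal.
\end{abstract}

\maketitle

The capacity of a channel separates the rates at which information can be sent reliably
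from those at which it cannot \cite{shannon}. A finer description is given by the
reliability function $E(R)$, the best exponent with which the error can decay at rate
$R$. For a classical channel, $E(R)$ is the Legendre transform of Gallager's function
at all rates above a critical one. Random coding achieves this exponent
\cite{gallager}, and the sphere-packing bound shows that no code does better
\cite{sgb}. The same is true of classical-quantum channels \cite{dalai,renes,liyang}.

Sharma and Warsi introduced a Gallager function for quantum information and used it,
with a negative parameter, to bound the fidelity above capacity \cite{sw}. That side of
the capacity is now well understood. The exponential strong converse holds for every
finite-dimensional channel \cite{kondra,ct,bt}, and its exponent for entanglement
generation is the Legendre transform of a regularised sandwiched version of their
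function \cite{ct}. Below capacity, their function with a positive parameter gives a
random coding bound \cite{cheng}. Here we find the converse that goes with this bound
and show that, up to additive constants, neither can be improved.

We first describe the results informally. Let $G(s)$ be the function of Sharma and
Warsi per channel use, optimised over all inputs to any number of uses. The random
coding bound is
\begin{equation}\label{lower}
E(R)\ \ge\ G(s)-sR \qquad (0<s\le1).
\end{equation}
Our converse, valid for every $s>0$, is
\begin{equation}\label{upper}
E(R)\ \le\ 2G(s)\qquad\text{whenever } sR>G(s).
\end{equation}
These bounds leave a wide band. If $G(s)=\min\{sC,b\}$ with $b\le C$, then for
$0<R<C$ they place $E(R)$ between $b(1-R/C)$ and $2b$. A sphere-packing bound would
select the lower edge. Our main result, Theorem~\ref{main}, is that \emph{every}
non-increasing curve in the band occurs, up to three bits, and that the same holds for
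every prescribed $G$ with two natural monotonicity properties. Both bounds are
invariant under a common scaling of rates and exponents, so the three bits disappear
in the limit of large channels.

Error exponents for quantum codes were studied by Hamada \cite{hamada} and Barg
\cite{barg}. The bound \eqref{lower} is due to Berta, Cheng and Yao and to Cheng; see
Ref.~\cite{cheng} and the account given there. Matching converses are known for the
erasure channel at high rates \cite{cheng,maofang}. Table~\ref{tab} compares these
cases. Our proof of \eqref{upper} is the monotonicity argument of Ref.~\cite{sw}, taken
at R\'enyi orders below one and applied to a subcode of the right size.

The channels behind Theorem~\ref{main} are variants of the retro-correctable channels
of Ref.~\cite{retro}, which a zero-capacity channel can unlock
\cite{smithyard,smithsmolin,lwzg}. The device of letting any one of many systems open a
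lock comes from Cubitt et al.~\cite{cubitt}. We spread these systems over the channel
uses along an expander graph, as is done to amplify the distance of classical codes
\cite{abnnr}.

\begin{table}[t]
\caption{What Gallager's function says about the reliability function below capacity.}
\label{tab}
\begin{ruledtabular}
\begin{tabular}{c|c|c}
{\bf Information} & {\bf Channel} & {\bf At high rates}\\ \hline
Classical & Classical & Equality \cite{gallager,sgb}\\ \hline
Classical & Classical-quantum & Equality \cite{dalai,renes,liyang}\\ \hline
Quantum & Erasure & Equality \cite{cheng,maofang}\\ \hline
Quantum & General & A band (this paper)
\end{tabular}
\end{ruledtabular}
\end{table}

The factor $2$ in \eqref{upper} has a heuristic explanation. The quantity $2^{-nG(s)}$
behaves like the mean of $2^{-sI}$, where $I$ is the coherent information actually
delivered. A code of rate $R$ delivers $I=nR$ when it succeeds and at least $-nR$ when
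it fails. The mean is thus at most about $2^{-nsR}+2^{-nE+nsR}$, and a subcode with
$sR=E/2$ balances the two terms. For an erasure channel this estimate is wasteful,
because partial failures are far more likely than total ones. For the locked channels
constructed below, a code either succeeds perfectly or meets an event almost as rare as
total failure.

All systems are finite dimensional and logarithms are to base two. We write $H$ for the
von Neumann entropy and $I(A\rangle B)=H(B)-H(AB)$ for the coherent information. For
$s>0$ put $\lambda=1/(1+s)$, and let
$D_\lambda(\rho\|\sigma)=(\lambda-1)^{-1}\log\tr\rho^\lambda\sigma^{1-\lambda}$. The
Gallager function of a state $\omega^{AB}$ is
\begin{align}
E_0(s)_\omega&:=-\log\tr\big[\tr_A(\omega^\lambda)\big]^{1/\lambda}\nonumber\\
&\phantom{:}=s\min_{\sigma^B}D_\lambda(\omega^{AB}\|\one\otimes\sigma^B).\label{sibson}
\end{align}
The second line, in which $\sigma^B$ runs over states, is the quantum Sibson identity
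of Ref.~\cite{sw}. For $\lambda<1$ it is an instance of H\"older's inequality. We use
three standard properties \cite{tomamichel}.

\noindent{\bf Property 1}: For $\rho,\sigma\ge0$, the quantity
$\tr\rho^\lambda\sigma^{1-\lambda}$ does not decrease when a channel is applied to both
operators.

\noindent{\bf Property 2}: $E_0(s)_\omega/s$ is non-increasing in $s$ and is at most
$I(A\rangle B)_\omega$.

\noindent{\bf Property 3}: Let $\omega=\sum_fP(f)\,\omega_f$, where the states
$\omega_f$ have orthogonal supports on $B$. Then both $2^{-E_0(s)}$ and $I(A\rangle B)$
equal the $P$-averages of their values on the $\omega_f$.

{\bf Information processing task}: An $(n,M,\eps)$ code for a channel $\cN^{A'\to B}$
consists of a pure state $\psi^{AA'^n}$ with $|A|=M$ and a decoding channel from $B^n$
to an $M$-dimensional system $\hat A$. Alice sends $A'^n$ through $\cN^{\otimes n}$ and
Bob decodes. The final state must have fidelity
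$\bra\phi\rho^{A\hat A}\ket\phi\ge1-\eps$ with the maximally entangled state $\phi$.
Let $\eps_n(R)$ be the least error of a code with $M\ge2^{nR}$, and for $R>0$ define
\[
E(R):=\liminf_{n\to\infty}-\frac1n\log\eps_n(R).
\]
All our bounds also hold with $\limsup$.

The protocol of Ref.~\cite{sw}, in which Alice encodes half of a given maximally
entangled state, has the same $E(R)$. In one direction, take the best pure component of
the encoded state. In the other, $\psi^A$ has fidelity at least $1-\eps$ with the
maximally mixed state. Uhlmann's theorem and the triangle inequality for the purified
distance then give an encoder with error at most $4\eps$.

The Gallager function of the channel is
\[
G(s):=\sup_{n,\psi}\frac1nE_0(s)_{\cN^{\otimes n}(\psi)},
\]
where $\psi^{AA'^n}$ is pure. The quantum capacity $Q$ is the same supremum for the
coherent information \cite{devetak}, so $0\le G(s)\le sQ$. Theorem~3.2 of
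Ref.~\cite{cheng} states that for each pure input, each $M\ge2$ and $0<s\le1$, there is
a code with $\eps\le M^s2^{-E_0(s)}$. Applied to tensor powers of block inputs, it gives
\eqref{lower}. For the converse we need to pass to subcodes.

\begin{lemma}\label{subcode}
If an $(n,M,\eps)$ code exists, then an $(n,K,\eps)$ code exists for every integer
$1\le K\le M$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

\begin{theorem}\label{converse}
Let $s>0$. Every $(n,M,\eps)$ code with $s\log M\ge nG(s)+1+s$ satisfies
\[
\eps\ \ge\ 2^{-2nG(s)-2-3s}.
\]
In particular, \eqref{upper} holds for every channel.
\end{theorem}
\begin{proof}
Put $x=2^{[nG(s)+1+s]/s}$ and $K=\lceil x\rceil$, so that $x\le K\le\min\{2x,M\}$. Take
the code of Lemma~\ref{subcode}, with channel output $\omega^{AB^n}$ and actual error
$\eps'\le\eps$. Decode and then measure $\{\phi,\one-\phi\}$. This takes $\omega$ to
$(1-\eps',\eps')$ and takes every $\one\otimes\sigma^{B^n}$ to $(1/K,\,K-1/K)$. Since
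$1-\lambda=\lambda s$, Eq.~\eqref{sibson} and Property~1 give
\[
2^{-\lambda nG(s)}\le 2^{-\lambda E_0(s)_\omega}\le K^{-\lambda s}+(\eps K^s)^\lambda .
\]
As $K\ge x$, the term $K^{-\lambda s}$ is at most half of the left side. Hence
$\eps K^s\ge2^{-nG(s)-1-s}$, and $K\le2x$ finishes the proof.
\end{proof}

With the relative entropy in place of $D_\lambda$, the same measurement gives the usual
weak converse: every $(n,M,\eps)$ code has
\begin{equation}\label{fano}
I(A\rangle B^n)\ge(1-2\eps)\log M-1 .
\end{equation}

To state the main result, fix a positive integer $C$. A \emph{curve} is a
non-increasing function $e:(0,\infty)\to[0,\infty)$ that vanishes for $R>C$. We set
$e(R)=\infty$ for $R\le0$. A function $g:(0,1]\to[0,\infty)$ is \emph{regular} if it is
non-decreasing and $g(s)/s$ is non-increasing and at most $C$. We say that $(g,e)$ obeys
\eqref{lower} or \eqref{upper} if that bound holds with $g,e$ in place of $G,E$, for
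all $R>0$ and all $s$ in the domain of $g$.

\begin{theorem}\label{main}
Let $e$ be a curve.

\noindent(a) If $g$ is regular and $(g,e)$ obeys \eqref{lower} and \eqref{upper}, there
is a finite-dimensional channel with $|G(s)-g(s)|\le3$ for $0<s\le1$ and, for all $R>0$,
\begin{equation}\label{match}
e(R+3)-3\ \le\ E(R)\ \le\ e(R-3)+3 .
\end{equation}

\noindent(b) If $g:(0,\infty)\to[0,\infty]$ is any function such that $(g,e)$ obeys
\eqref{upper}, there is a finite-dimensional channel that satisfies \eqref{match} and
has $G(s)\le g(s)+2+s$ for all $s>0$.

In both parts the channel can be chosen to have $Q\le C$ or, alternatively, to be
degradable.
\end{theorem}

The proof is in the next section. Part (b) says that, up to the stated errors,
\eqref{upper} is the best converse that can be drawn from any upper bound on $G$.
Regularity in part (a) is a mild restriction. By Property~2, the running maximum
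$\sup_{s'\le s}G(s')$ of any channel is regular for $C\ge Q$, and it still obeys
\eqref{lower} and \eqref{upper}.

\begin{corollary}\label{limits}
Let $e$ be a curve and let $g$ be regular. The pair $(g,e)$ obeys \eqref{lower} and
\eqref{upper} if and only if there are channels $\cN_1,\cN_2,\dots$ with
\[
\frac{G_m(s)}m\to g(s),\qquad\frac{E_m(mR)}m\to e(R)
\]
for $0<s\le1$ and at all continuity points $R>0$ of $e$. If $g$ is not prescribed,
every curve $e$ is such a limit.
\end{corollary}
\begin{proof}
For existence, apply Theorem~\ref{main}(a) to $mg$, $me(\cdot/m)$ and $mC$. For the
last claim, use part (b) with $g=\infty$. Conversely, \eqref{lower} and \eqref{upper}
pass to the limit at the continuity points of $e$. They extend to every $R$ by
monotonicity, on approaching $R$ from the right in \eqref{lower} and from the left in
\eqref{upper}.
\end{proof}

For example, let $g(s)=\min\{sC,b\}$ and let $e=2b$ on $(0,C]$. The channel of part (b)
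has $E(R)\ge2b-3$ for $R\le C-3$. Its sphere-packing expression
$\sup_{s>0}[G(s)-sR]$ is at most $b[1-(R-1)/C]+2$ for $1\le R\le C$. The reliability
function can therefore exceed that expression by an arbitrarily large factor.

One might still hope that $G$ determines the lines that support $E$ from below.
Following Csisz\'ar \cite{csiszar}, define the generalised cutoff rate $R_s$ as the
largest $R_0$ such that $E(R)\ge s(R_0-R)$ for all $R>0$. For classical channels and
$s\le1$ it equals the R\'enyi capacity. The quantum counterpart of that capacity is the
regularised R\'enyi coherent information $G(s)/s$.

\begin{corollary}\label{cutoff}
For every channel and $0<s\le1$,
\[
G(s)/s\ \le\ R_s\ \le\ 3\,G(s)/s .
\]
For each such $s$ both constants are optimal, even among degradable channels.
\end{corollary}
\begin{proof}
We have $R_s=\inf_{R>0}[R+E(R)/s]$. The left inequality is \eqref{lower}, and it is an
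equality for a noiseless channel. The right one follows from \eqref{upper} as
$R\downarrow G(s)/s$. Now take $e(R)=s(3m-R)^+$, and let $g$ equal $ms$ at the given $s$
and $\infty$ elsewhere. This pair obeys \eqref{upper}. Theorem~\ref{main}(b) gives
degradable channels with $G(s)/s\le m+1+2/s$ and $R_s\ge3m-3-3/s$. Let $m\to\infty$.
\end{proof}

\section{Erasure and locked channels with arbitrary inputs}

Our channel is a direct sum of finitely many \emph{branches}. It measures which summand
its input lies in, applies the corresponding branch and tells Bob which one it applied.
Each branch has an integer parameter $r\ge1$ and a real parameter $a\ge0$. It
\emph{fails} with probability $p=1/(1+2^a)$, and Bob is told whether it has failed.
There are two kinds of branch, one for each edge of the band.

An \emph{erasure branch} transmits $r$ qubits and erases all of them when it fails.

A \emph{locked branch} is the tensor product of a lock and a helper. It has two more
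integer parameters, $k$ and $L$. Put $d=2^{2rL}$ and fix $d+1$ mutually unbiased bases
of $\mathbb{C}^d$ \cite{mub}. The \emph{lock} takes an $r$-qubit data register and $2k$
control systems of dimension $d$, and acts as follows.
\begin{enumerate}
\item It measures each control $i$ in an independent, uniformly random basis $\Theta_i$
from this set. The outcome is read as a string of $L$ symbols
$Z_{i,1},\dots,Z_{i,L}\in\mathbb{F}_2^{2r}$.
\item It draws a uniform index $\ell\in\{1,\dots,L\}$ and a uniform key
$\kappa\in\mathbb{F}_2^{2r}$, and applies the Pauli operator labelled $\kappa$ to the
data.
\item It outputs the data, $\ell$, and all the $\Theta_i$ and $\kappa\oplus Z_{i,\ell}$.
\end{enumerate}
The \emph{helper} takes two registers $T_0,T_1$, each made of $k$ systems of dimension
$d$. It outputs a uniformly random bit $c$ together with $T_c$. When the branch fails,
the helper discards both registers instead, and the lock acts as before.

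Call a channel \emph{$N$-limited} if it is a post-processing of the tensor product of
$N$ noiseless qubit channels and an antidegradable channel. Antidegradable channels are
closed under tensor products, so these limits add. Measuring, discarding and erasing
with probability $1/2$ are antidegradable. So is the working helper, whose environment
receives $c$ and $T_{1-c}$ and need only flip the bit. Hence every branch, failed or
not, is $r$-limited.

We need three lemmas. The first is a special case of the bound of Smith, Smolin and
Winter for symmetric side channels \cite{ssw}.

\begin{lemma}\label{limited}
If an $N$-limited channel from $A'$ to $B$ acts on a pure state of $AA'X$, then
\[
I(A\rangle BX)+I(A\rangle B)\le2N .
\]
If $X$ is trivial, then $I(A\rangle B)\le N$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The second says that side information of small entropy cannot open long locks, however
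their inputs are entangled. It is an entropic relative of the quantum-to-classical
extractors of Ref.~\cite{bfw}.

\begin{lemma}\label{locked}
Let at most $n$ locks act on any joint state of their inputs and a system $X$. Suppose
that each lock has $2k$ controls, at most $\bar r$ data qubits and string length at
least $L_*$. Then their joint output $B$ satisfies
\[
I(X;B)\le\frac{H(X)+n(\bar r+2k)}{L_*}.
\]
\end{lemma}
\begin{proof}See Appendix.\end{proof}

The third collects two standard random constructions: a quantum Gilbert--Varshamov code
\cite{crss} and an expander.

\begin{lemma}\label{random}
(a) Let $w\ge0$ be an integer with $nr-n-2rw>0$. Then $nr-n-2rw$ qubits can be encoded
in $n$ blocks of $r$ qubits so that the loss of any $w$ blocks is corrected exactly.

\noindent(b) Let $0<\delta<1$ and $k>2/\delta^2$. For every $n$ there are permutations
$\pi_1,\dots,\pi_k$ of $\{1,\dots,n\}$ such that any two sets $U,V$ of size at least
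$\delta n$ have $\pi_i(U)\cap V\ne\emptyset$ for some $i$.
\end{lemma}
\begin{proof}See Appendix.\end{proof}

Given a finite list of branches with parameters $(r,a)$, we choose the remaining
parameters as follows. Let $\bar r$ and $\bar a$ be the largest values in the list, and
let $h$ be the binary entropy. Choose $0<\delta<1/2$ with
\[
2\bar r\delta\le1,\qquad h(\delta)+\bar a\delta\le1,
\]
and fix one integer $k>2/\delta^2$. Then go through the locked branches in order of
increasing $r$, and give each a length
\begin{equation}\label{length}
L\ge\beta+2\bar r+2k+2 .
\end{equation}
Here $2^\beta$ is the largest output dimension among all erasure branches and all
locked branches of smaller $r$, and $\beta=0$ if there are none. This choice prevents
those branches from acting as helpers for the new lock. Finally, put
\begin{align*}
v(s)&:=\max_{\text{branches}}\min\{sr,\,a/2\},\\
u(R)&:=\max_{\substack{\text{branches}\\ r>R}}
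\begin{cases}a&\text{(locked)},\\ \tfrac a2(1-R/r)&\text{(erasure)},\end{cases}
\end{align*}
with $u(R)=0$ if no branch has $r>R$.

\begin{theorem}\label{branches}
The direct sum of these branches has $Q\le\bar r$, and
\begin{align}
E(R)&\ge u(R+2)-1&&(R>0),\label{t1}\\
E(R+2)&\le u(R)+1&&(R>0),\label{t2}\\
G(s)&\le v(s)+1+s/2&&(s>0),\label{t3}\\
G(s)&\ge v(s)-2&&(0<s\le1).\label{t4}
\end{align}
\end{theorem}
\begin{proof}
Conditioned on the sequence of branches, a pure input remains pure. The error, the
coherent information and $2^{-E_0}$ are averages over that sequence. In proving upper
bounds we may therefore fix the sequence, with parameters $(r_t,a_t)$ at use $t$. A
failure pattern $f\in\{0,1\}^n$ then has a probability $P(f)$ with
\begin{equation}\label{prob}
-\log P(f)\le n+\sum_ta_tf_t .
\end{equation}
Write $I_f$ for the coherent information given $f$. Lemma~\ref{limited} gives
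$I_f\le n\bar r$, and hence $Q\le\bar r$.

\emph{Proof of \eqref{t1}.} Alice uses a single branch $n$ times. Suppose first that it
is an erasure branch with $\theta:=[1-(R+1)/r]/2>0$. The code of Lemma~\ref{random}(a)
with $w=\lfloor\theta n\rfloor$ has rate at least $R$. It errs only when more than
$\theta n$ uses fail, which has probability at most $2^np^{\theta n}$. Thus
$E(R)\ge a\theta-1$.

Now take a locked branch with $R\le r-2$. Alice fills the $n$ data registers with the
code of Lemma~\ref{random}(a) for $w=\lfloor\delta n\rfloor$, whose rate is at least
$r-2$. She labels the controls of each lock by pairs $(i,c)$ with $1\le i\le k$ and
$c\in\{0,1\}$. She maximally entangles control $(i,c)$ of lock $t$ with system $i$ of
register $T_c$ in helper $\pi_i(t)$, using the permutations of Lemma~\ref{random}(b).

If helper $\pi_i(t)$ works, then for either value of its bit $c$, Bob receives the
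partner of one control of lock $t$. He measures it in the complex conjugate of the
announced basis and obtains the same outcome as the lock. This tells him the key, and
he restores data register $t$ exactly. If at least $\delta n$ helpers work, then by
Lemma~\ref{random}(b) fewer than $\delta n$ locks remain closed. Bob treats these as
erased and decodes without error. The error is therefore at most
$2^{nh(\delta)}p^{(1-\delta)n}\le2^{-n(a-1)}$, so
\begin{equation}\label{step}
E(R)\ge a-1\qquad(0<R\le r-2).
\end{equation}
The two codes and the trivial bound $E\ge0$ give \eqref{t1}.

\emph{Proof of \eqref{t2}.} By Lemma~\ref{subcode} we may assume that
$M=\lceil2^{n(R+2)}\rceil$. We test the code against a noisier channel, in the manner
of Haroutunian \cite{haroutunian}. Draw a random pattern $f$, independently at each
use, by the following rules.
\begin{itemize}
\item A use with $r_t\le R$ is marked and works.
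\item A locked use with $r_t>R$ fails.
\item An erasure use with $r_t>R$ is marked and works with probability $R/r_t$. If it
is not marked, it fails with probability $1/2$.
\end{itemize}
In each case $\Ex[a_tf_t]\le u(R)$.

Let $B_1$ be the output of the locks with $r_t>R$, whose helpers give Bob nothing. Let
$B_0$ be the output of all other uses. Given the marks, the channel to $B_0$ is
$N$-limited, where $N$ is the sum of $r_t$ over the marked uses. Lemma~\ref{limited}
and Property~3 give
\[
\Ex\,I(A\rangle B_0)_f\le\Ex N\le nR .
\]
Let $2^\beta$ be the largest output dimension of a branch feeding $B_0$, with $\beta=0$
if there is none, and put $L_*=\beta+2\bar r+2k+2$. By \eqref{length}, every lock
feeding $B_1$ has length at least $L_*$. If there is such a lock, then $R<\bar r$, and
so $H(AB_0)\le n(\bar r+2+\beta)$. Lemma~\ref{locked} with $X=AB_0$ now shows that, for
every $f$ that can be drawn,
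\[
I_f-I(A\rangle B_0)_f=I(A;B_1|B_0)_f\le I(AB_0;B_1)_f\le n .
\]
Thus $\Ex I_f\le n(R+1)$. By \eqref{fano}, the error $\eps_f$ given $f$ satisfies
$\Ex\eps_f\ge1/[4(R+2)]$ for $n\ge2$.

By Chebyshev's inequality, $\sum_ta_tf_t\le nu(R)+n^{2/3}$ except with probability at
most $\bar a^2n^{-1/3}$. For large $n$, some pattern therefore satisfies this
inequality and has $\eps_f\ge1/[8(R+2)]$. By \eqref{prob}, the error on the true channel
is at least
\[
P(f)\,\eps_f\ge\frac{2^{-n[u(R)+1]-n^{2/3}}}{8(R+2)} .
\]

\emph{Proof of \eqref{t3}.} Fix any pure input and write $v=v(s)$. Call use $t$
\emph{low} if $sr_t\le v$ and \emph{high} otherwise. A high use has $a_t\le2v$. Let
there be $n_0$ low and $n_1$ high uses. Let $N$ be the sum of $r_t$ over the low uses,
so that $sN\le vn_0$.

Properties 2 and 3 give $E_0(s)\le-\log P(f)+sI_f$ for every $f$. We apply this to the
good pattern, in which nothing fails, and to the bad pattern, in which exactly the high
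uses fail. Adding the results and using \eqref{prob}, we get
\begin{equation}\label{two}
2E_0(s)\le2n+2vn_1+s(I_{\rm good}+I_{\rm bad}).
\end{equation}

Let $B_0$ be the output of the low uses, which is the same in both patterns, and put
$J=I(A\rangle B_0)$. Handing Bob the inputs of the high uses can only increase the
coherent information, so Lemma~\ref{limited} gives $I_{\rm good}\le2N-J$. We also know
that $I_{\rm good}\le n\bar r$. Define $\beta$ and $L_*$ from $B_0$ as above. A convex
combination of these two bounds is
\[
I_{\rm good}\le\Big(1-\frac1{L_*}\Big)(2N-J)+\frac{n\bar r}{L_*}.
\]
In the bad pattern, all that Bob gets from the high uses is the output $B_1$ of their
locks. By \eqref{length} these locks have length at least $L_*$. Since
$H(AB_0)=H(B_0)-J\le n\beta-J$, Lemma~\ref{locked} gives
\begin{align*}
I_{\rm bad}&\le J+I(AB_0;B_1)\\
&\le\Big(1-\frac1{L_*}\Big)J+\frac{n(\beta+\bar r+2k)}{L_*}.
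\end{align*}
On adding, $J$ cancels, so no bound on the size of the reference is needed. We obtain
$I_{\rm good}+I_{\rm bad}\le2N+n$, and \eqref{two} becomes $2E_0(s)\le n(2v+2+s)$.

\emph{Proof of \eqref{t4}.} For an erasure branch, send halves of
$m=\lfloor\min\{r,a/(2s)\}\rfloor$ Bell pairs. By Property~3,
\[
2^{-E_0(s)}=(1-p)2^{-sm}+p\,2^{sm}\le2^{1-sm},
\]
so $G(s)\ge\min\{sr,a/2\}-2$. For a locked branch with $r>2$, combine \eqref{step} at
$R=r-2$ with Theorem~\ref{converse}. Either $G(s)\ge s(r-2)$ or $2G(s)\ge a-1$, and the
same bound follows. If $r\le2$, it follows from $G\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For each $r=1,\dots,C$, take a locked branch with $a=e(r)$. Since $(g,e)$ obeys
\eqref{upper}, we have $\min\{sr,e(r)/2\}\le g(s)$. For these branches
$u(R)=e(\lfloor R\rfloor+1)$. Thus
\begin{equation}\label{uv}
v(s)\le g(s),\qquad e(R+1)\le u(R)\le e(R).
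\end{equation}
Theorem~\ref{branches} now gives $Q\le C$, $G(s)\le g(s)+1+s/2$ and
\[
e(R+3)-1\le E(R)\le e(R-2)+1 .
\]
This proves (b).

For (a), add for each $r=1,\dots,C$ an erasure branch with
\[
a/2=\sup\{g(s'):0<s'\le1,\ g(s')\ge s'r\},
\]
and $a=0$ if the set is empty. We check that \eqref{uv} still holds. Let
$g(s')\ge s'r$. By regularity, $g(s)\ge sr$ for $s\le s'$ and $g(s)\ge g(s')$ for
$s\ge s'$. Hence $\min\{sr,g(s')\}\le g(s)$. Also, by \eqref{lower},
\[
g(s')(1-R/r)\le g(s')-s'R\le e(R).
\]
The estimates above therefore remain valid. The erasure branch with
$r=\lfloor g(s)/s\rfloor$ shows that $v(s)\ge sr\ge g(s)-1$, and this bound is trivial
if $g(s)<s$. Then \eqref{t4} gives $G(s)\ge g(s)-3$, which proves (a).

It remains to make the channel $\cN$ degradable. Let $\cN'$ apply either $\id$ or
$\cN$, with probability $1/2$ each, and announce its choice (cf.\ Ref.~\cite{crs}). Its
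environment receives the choice and, in the second case, the output of the complement
$\cN^c$. Bob can reproduce this. He reverses the announced choice, applies $\cN^c$ if
he received the input intact, and discards his system otherwise. So $\cN'$ is
degradable.

Since $\cN$ is a post-processing of $\cN'$, we have $E_{\cN'}\ge E_\cN$ and, by
Property~1, $G_{\cN'}\ge G_\cN$. With probability $2^{-n}$ all $n$ uses of $\cN'$ act
as $\cN$. This gives $E_{\cN'}\le E_\cN+1$ and, by Property~3, $G_{\cN'}\le G_\cN+1$.
The constants in the theorem allow for this extra bit.
\end{proof}

In summary, we have proved a converse for the error exponent of quantum information
transmission that holds for every finite-dimensional channel. We have shown that, for
regular Gallager functions and up to additive constants, this converse and the random
coding bound describe exactly which reliability functions are possible. In particular,
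the Gallager function fixes the cutoff rates within a factor of three and no better.
These are statements about the class of all channels. They do not determine $E(R)$ for
a given channel, and they do not address the behaviour of a fixed channel as $R$
approaches $Q$, where the additive constants matter. The channels we construct are
large, and the capacity of the degradable ones is not bounded by $C$.

\appendix
\section{Appendix}
\section{Proof of Lemma~\ref{subcode}}

Write $\ket\phi=M^{-1/2}\sum_{i\in\mathbb{Z}_M}\ket{ii}$. For $j\in\mathbb{Z}_M$, let
$\Pi_j$ project onto the span of $\ket j,\dots,\ket{j+K-1}$, and put
$\ket{\phi_j}=K^{-1/2}\sum_{i=j}^{j+K-1}\ket{ii}$. Since $\sum_j\Pi_j=K\one$, the
operators $\Pi_j/\sqrt K$ define a measurement on $A$. It commutes with the channel and
the decoder.

Each outcome $j$ defines a code of dimension $K$ with target $\phi_j$. Its input is the
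pure state left by the measurement. Bob applies the old decoder and then tests $\Pi_j$
on $\hat A$. If the test fails, he replaces his system by a fixed state in the range of
$\Pi_j$. The mean fidelity of these codes is at least $\tr\rho^{A\hat A}W$, where
$W=K^{-1}\sum_j\ket{\phi_j}\bra{\phi_j}$.

Now $\langle\phi_j\ket\phi=\sqrt{K/M}$ and $\sum_j\ket{\phi_j}=\sqrt{KM}\,\ket\phi$, so
$W\ket\phi=\ket\phi$. As $W\ge0$, this implies $W\ge\ket\phi\bra\phi$. The mean fidelity
is thus at least $1-\eps$, and some outcome gives the required code.

\section{Proof of Lemma~\ref{limited}}

Post-processing does not increase either term, so we may take $B=SB'$. Here $S$
consists of the $N$ qubits, and $B'$ is the output of an antidegradable channel with
environment $B''$. Then
\begin{align*}
I(A\rangle SB')&\overset a\le I(A\rangle SB'')\\
&\overset b\le I(A\rangle B'')+2N\\
&\overset c=-I(A\rangle SB'X)+2N .
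\end{align*}
Step $a$ is data processing under the map that produces $B'$ from $B''$. Step $b$ is
$I(A;S|B'')\le2\log|S|$. Step $c$ holds because the state of $ASB'B''X$ is pure.

\section{Proof of Lemma~\ref{locked}}

For a classical system $Y$ and any system $V$, let
$\Delta(Y|V)=\log|Y|-H(Y|V)\ge0$. Let $\Theta$, $Z$ and $\ell$ collect the bases,
outcomes and indices of all the locks. Let $S$ be their data registers before the Pauli
operators are applied.

We first show that $Z$ has nearly maximal entropy. A complete set of mutually unbiased
bases is a $2$-design \cite{mub}, which means that
\[
\frac1{d+1}\sum_{\theta,z}\big(\ket{z_\theta}\bra{z_\theta}\big)^{\otimes2}
=\frac{\one+\mathrm{SWAP}}{d+1}\le\frac2d\,\one .
\]
Take the tensor product of this inequality over the at most $2kn$ controls, and
evaluate it on two copies of their joint state. This gives
$\Ex_\Theta\sum_zP(z|\Theta)^2\le2^{2kn}/|Z|$. By Jensen's inequality,
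$\Delta(Z|\Theta)\le2kn$. Since $Z$ is classical, we also have
$I(Z;XS|\Theta)\le H(XS)\le H(X)+n\bar r$. With $V=XS\Theta$, it follows that
\begin{equation}\label{deficit}
\Delta(Z|V)\le H(X)+n(\bar r+2k).
\end{equation}

Next we sample, as in Shearer's inequality \cite{shearer}. List the symbols of all the
controls as $Z_1,Z_2,\dots$. The indices $\ell$ are independent of $ZV$. They select a
set $U$ of symbols, and each symbol lies in $U$ with probability at most $1/L_*$. The
chain rule and strong subadditivity give
\[
\Delta(Z_U|V)\le\sum_{j\in U}\Delta(Z_j|Z_1\cdots Z_{j-1}V).
\]
The terms on the right are non-negative, and their sum over all $j$ is $\Delta(Z|V)$.
Hence
\begin{equation}\label{sample}
\Ex_\ell\,\Delta(Z_U|V)\le\Delta(Z|V)/L_* .
\end{equation}

The pair $\Theta\ell$ is uniform and independent of $XS$. The left side of
\eqref{sample} is therefore the relative entropy between the actual state of
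$XS\Theta\ell Z_U$ and the state $\rho^{XS}\otimes\tau^{\Theta\ell Z_U}$, where $\tau$
denotes a maximally mixed state. Apply the remaining steps of the locks to both states.
The first becomes the actual output $\omega^{XB}$. In the second, the announced values
$\kappa\oplus Z_{i,\ell}$ are uniform and independent of the keys. The Pauli operators
then depolarise $S$ completely, and the result is $\rho^X\otimes\tau^B$. By
monotonicity of the relative entropy,
\[
I(X;B)\le D(\omega^{XB}\|\rho^X\otimes\tau^B)\le\Ex_\ell\,\Delta(Z_U|V).
\]
The lemma now follows from \eqref{deficit} and \eqref{sample}.

\section{Proof of Lemma~\ref{random}}

(a) Choose a uniformly random stabiliser group on $nr$ qubits with $m=n+2rw$
independent generators. A fixed Pauli operator other than the identity commutes with
this group with probability $(2^{2nr-m}-1)/(2^{2nr}-1)\le2^{-m}$. Up to phases, fewer
than $2^n4^{rw}=2^m$ such operators are supported on at most $w$ blocks. So there is a
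group with which none of them commutes. Its code encodes $nr-m$ qubits and satisfies the
Knill--Laflamme conditions for the loss of any $w$ blocks.

(b) Choose the permutations independently and uniformly. Fix $U$ and $V$ of size at
least $\delta n$. One permutation maps $U$ into the complement of $V$ with probability
at most $(1-\delta)^{\delta n}\le2^{-\delta^2n}$. There are at most $4^n$ pairs $(U,V)$,
and $4^n2^{-k\delta^2n}<1$, so some choice works for all of them.

\end{document}
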